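# Bandit Learning for Proportionally Fair Allocations under Drift: The Exact Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A proportionally fair allocation gives each individual a share of a resource proportional to its utility. Existing bandit algorithms for this task assume that utilities do not change. We ask what fraction of its fair share every individual can be guaranteed when utilities vary arbitrarily in $[c,1]$ and shares are set by their time averages. For $c\le 1/2$, the best guarantee that holds for any number of individuals is exactly

$$\alpha(c)=\frac{(2\beta-1)^2}{\beta(\beta^2+\beta-1)},\qquad\text{where } \beta\ge1,\quad \beta(\beta+1)=\frac1c .$$

We introduce an algorithm, Capped Catch-Up, that comes within $O(T^{-1/2})$ of this value in $T$ rounds of bandit feedback. The constant cannot be improved even with full information. More generally, we find the exact constant whenever shares are proportional to a convex increasing function of average utility.

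## 1 Introduction

Wang and Rudin (n.d.) study an agent who hands out $T$ units of a resource, one per round and irrevocably, to $K$ individuals. Only the recipient's utility is observed, and the final counts should be proportional to the mean utilities. They prove that their Fairly-Greedy algorithm achieves this for i.i.d. rewards in $[c,1]$. In many applications, however, utilities drift:

1) Medical aid. Wang and Rudin's own experiment uses decades of infant mortality rates, which have a strong trend. It scores the allocation against each country's average over the whole period.

2) Exposure. A platform may promise each seller exposure proportional to its average appeal over a season, although tastes change during the season.

This paper asks: *when utilities drift, how much of its fair share can each individual still be promised?*

Some loss is unavoidable. Suppose two individuals both have utility $1/6$ for the first 80% of the rounds. One of them has then received at most 40% of the total resource. If its utility now jumps to $1$, its average becomes $1/3$ and its fair share becomes $2/3$. It can finish with at most 60% of the resource, which is $9/10$ of that share.

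An adversary could use many more individuals, stagger their jumps, react to the agent, and hide changes in unobserved rounds. We show that none of this helps: for $c=1/6$, everyone can be guaranteed $9/10$ of their share as $T\to\infty$. For general $c\le1/2$ the answer is the constant $\alpha(c)$ above (Theorem 3). It behaves like $4\sqrt c$ for small $c$, whereas Fairly-Greedy guarantees at most $c+1/K$.

The result follows from a formula that covers every smooth convex increasing merit function (Theorems 1 and 2). The analysis has two main steps. First, we show that a simple allocation rule treats each individual at least as well as in some nested instance, where a shrinking group of individuals has high utility. Second, we supply this rule with estimates accurate to $O(T^{-1/2})$, even though it may almost stop serving, and hence observing, some individuals.

### Related Works

Proportional fairness is due to Kelly et al. (1998). Talebi and Proutiere (2018) study a stochastic bandit version for task assignment. Wang et al. (2021) learn to pull each arm in proportion to a merit function of its mean. Response-adaptive clinical trials pursue similar targets (Hu et al., 2009; Yagouti et al., 2026). These works all assume fixed reward distributions.

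Another line of work studies fair division with adversarial values. Si Salem et al. (2022) show that vanishing regret is impossible for long-term fairness against an unrestricted adversary. Banerjee et al. (2022), Huang et al. (2023) and Yang et al. (2024) obtain competitive ratios for Nash welfare, given predictions or restrictions on the values. There the adversary controls what each item is worth, and the weights of the individuals are fixed. Here the adversary controls the weights.

Apart from Wang and Rudin, the closest works concern online apportionment (Adler et al., 2003; Cembrano et al., 2025). In those models each round's entitlements sum to that round's supply, so the only difficulty is rounding. Our entitlements are normalized at the end, so a unit that was deserved when given may later be owed to someone else. To our knowledge, the optimal ratio for this problem has not been determined before, even with full information.

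We borrow several tools. Importance weighting is standard in adversarial bandits (Auer et al., 2002), and sampling at a rate reciprocal to a gap goes back to Abe and Long (1999). Randomly ordered nested instances come from online matching (Karp et al., 1990).

## 2 Background and Setting

Individual $i$ has utility $y_{t,i}\in[c,1]$ in round $t$, where $0<c<1$ and $K\ge2$. Write

$$\mu_i=\frac1T\sum_t y_{t,i},\qquad z_{t,i}=\frac{y_{t,i}-c}{1-c}\in[0,1],\qquad \bar z_i=\frac1T\sum_t z_{t,i}.$$

A *merit function* is a convex $C^1$ function $F:[0,1]\to(0,\infty)$ with $F'(0)>0$.

**Definition 1.** *The fair share of individual $i$, and the fairness ratio of an allocation $(n_1,\dots,n_K)$ of $T$ units, are*

$$x_i^*=\frac{T\,F(\bar z_i)}{\sum_jF(\bar z_j)},\qquad \rho=\min_i\frac{n_i}{x_i^*}.$$

Proportional fairness is the case $F(m)=c+(1-c)m$, in which $x_i^*\propto\mu_i$. Other examples are exponential merit and the shares $x_i^*\propto\mu_i^{q}$ with $q\ge1$. In the proportional case, $\rho$ measures exactly how far the defining inequality of Kelly et al. (1998) is from holding.

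**Proposition 1.** *Let $F(m)=c+(1-c)m$ and $\rho>0$. With $x'$ ranging over all real allocations of $T$ units,*

$$\max_{x'}\sum_i\mu_i\frac{x_i'-n_i}{n_i}=\Big(\frac1\rho-1\Big)\sum_i\mu_i,\qquad \sum_i\mu_i\log\frac{x_i^*}{n_i}\le\log\frac1\rho\,\sum_i\mu_i .$$

*Proof.* The maximum is attained by giving all units to one individual, and $T\mu_i/n_i=(x_i^*/n_i)\sum_j\mu_j$. The second claim follows from $x_i^*/n_i\le1/\rho$. □

### The Bandit Problem with Drifting Utilities

The agent knows $T$, $c$ and $F$. In round $t$, an adversary chooses $(y_{t,i})_{i\in[K]}$, possibly depending on earlier rounds. Without seeing this vector, the agent draws an arm (individual) $j_t$ and observes $y_{t,j_t}$. We write $n_{T,i}$ for the final number of pulls of arm $i$, and $\rho$ for the fairness ratio of these counts.

## 3 Algorithms

We first describe a rule in continuous time $\tau\in[0,1]$. Suppose arm $i$ has a known, piecewise constant speed $v_i(\tau)\in(0,1]$, which stands for its rescaled utility. Put

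$$m_i(\tau)=\int_0^\tau v_i,\qquad D=\sum_jF(m_j),\qquad \dot D=\sum_jv_jF'(m_j)>0 .$$

If all future utilities were minimal, arm $i$ would deserve the fraction $F(m_i)/D$. In the spirit of Wang and Rudin's Proportional Catch-Up, we would like its holdings at time $\tau$ to be $\tau F(m_i)/D$. The derivative of this target is

$$r_i=(1-\eta)\frac{F(m_i)}{D}+\eta\,\frac{v_iF'(m_i)}{\dot D},\tag{1}$$

with $\eta=\tau\dot D/D$. When $\eta>1$, this rate can be negative, which would mean taking resources back. Our rule uses (1) with the capped value

$$\eta=\min\{1,\ \tau\dot D/D\}.\tag{2}$$

Then $(r_1,\dots,r_K)$ is a probability vector. Both fractions in (1) are at least $v_i/L$, where

$$L=K\max\Big\{\frac{F(1)}{F(0)},\frac{F'(1)}{F'(0)}\Big\}.$$

Therefore

$$r_i\ge v_i/L.\tag{3}$$

Under bandit feedback the agent chooses the speeds itself. It records the lead $G_{t,i}$ of the cumulative speed of arm $i$ over an unbiased estimate of $\sum_{s\le t}z_{s,i}$, and slows down in inverse proportion to that lead. This gives Algorithm 1, which takes $O(K)$ time per round.

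**Algorithm 1** Capped Catch-Up

1. Initialize $G_{0,i}=0$ and $m_i(0)=0$ for all $i$.
2. For $t=1,\dots,T$:
   - Set $v_{t,i}=L/\max\{L,G_{t-1,i}\}$, and extend each $m_i$ over $[\frac{t-1}T,\frac tT]$ at speed $v_{t,i}$.
   - Draw $\tau_t$ uniformly from this interval, and compute $r(\tau_t)$ from (1) and (2).
   - Play $j_t\sim r(\tau_t)$, and set $\hat z_{t,i}=z_{t,i}\,\mathbb I_{[j_t=i]}/r_i(\tau_t)$.
   - Set $G_{t,i}=G_{t-1,i}+v_{t,i}-\hat z_{t,i}$.

## 4 Analysis

Section 4.1 defines a constant $\alpha(F)$ and shows that Algorithm 1 attains it. Section 4.2 shows that it cannot be improved.

### 4.1 Analysis for Capped Catch-Up

A *profile* is a measurable function $\varepsilon:[0,1]\to(0,1]$. For $\sigma,m\ge0$ with $\sigma+m\le1$, define

$$X_\varepsilon=\sigma+\int_0^m\frac1\varepsilon,\qquad Y_\varepsilon=F(0)+\int_0^m\varepsilon F',\qquad \Psi(\sigma,m)=\inf_\varepsilon X_\varepsilon Y_\varepsilon ,$$

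and let

$$\alpha(F)=\min_{0\le m\le1}\frac{\Psi(1-m,m)}{F(m)}.\tag{4}$$

To interpret this, suppose that all utilities are minimal for time $\sigma$, after which a shrinking fraction $\varepsilon$ of the arms has maximal utility for time $m$. Under even splitting within this group, an arm that stays in it throughout receives $X_\varepsilon/K$. The total merit is $KY_\varepsilon$.

Every profile has $X_\varepsilon\ge\sigma+m$. The profile $\varepsilon\equiv1$ gives

$$\Psi(\sigma,m)\le(\sigma+m)F(m),\tag{5}$$

so $\alpha(F)\le1$. We start by computing $\Psi$.

**Proposition 2.** *Suppose $\sigma+m>0$. Let $u$ be the smallest point of $[0,m]$ with $(\sigma+u)F'(u)\ge F(u)$, or let $u=m$ if there is none. Then*

$$\sqrt{\Psi(\sigma,m)}=\sqrt{(\sigma+u)F(u)}+\int_u^m\sqrt{F'} .\tag{6}$$

*The infimum is attained by a nonincreasing profile, and $\Psi$ is Lipschitz on its domain.*

*Proof.* Since $F(0)>0$, we have $\sigma+u>0$. Let $\kappa=\sqrt{F(u)/(\sigma+u)}$ and $J=\int_u^m\sqrt{F'}$. By the choice of $u$ and the continuity and monotonicity of $F'$, we have $F'\le\kappa^2$ on $[0,u)$ and $F'\ge\kappa^2$ on $(u,m]$.

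For any profile, it follows that

$$F(0)+\int_0^u\varepsilon F'=F(u)-\int_0^u(1-\varepsilon)F'\ \ge\ \kappa^2\Big(\sigma+\int_0^u\varepsilon\Big).$$

The Cauchy–Schwarz inequality now gives

$$X_\varepsilon Y_\varepsilon\ge\Big(\sigma+\int_0^u\frac1\varepsilon+\int_u^m\frac1\varepsilon\Big)\Big(\kappa^2\sigma+\int_0^u\kappa^2\varepsilon+\int_u^m\varepsilon F'\Big)\ge\big(\kappa(\sigma+u)+J\big)^2 .$$

Take $\varepsilon=1$ on $[0,u]$ and $\varepsilon=\kappa/\sqrt{F'}$ on $(u,m]$, extended as a constant beyond $m$. This is a nonincreasing profile with $X_\varepsilon=\sigma+u+J/\kappa$ and $Y_\varepsilon=\kappa^2X_\varepsilon$. It attains the bound, which proves (6).

Since $\kappa^2\ge F(0)$, this profile is at least $\varepsilon_0=\min\{1,\sqrt{F(0)/F'(1)}\}$. The infimum may therefore be restricted to profiles with values in $[\varepsilon_0,1]$. For these, the functions $(\sigma,m)\mapsto X_\varepsilon Y_\varepsilon$ are uniformly Lipschitz, so $\Psi$ is Lipschitz. □

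The next lemma is the main step. It holds however the speeds of the arms vary.

**Lemma 1.** *Under the rule (1)–(2), every arm satisfies*

$$\int_0^1r_i\,d\tau\ \ge\ \alpha(F)\,\frac{F(m_i(1))}{D(1)}.$$

*Proof.* Drop the index $i$, and let $\psi(\tau)=\Psi(\tau-m(\tau),m(\tau))$. The function $\psi/D$ is Lipschitz and vanishes at $0$, and $\psi(1)\ge\alpha(F)F(m(1))$. It thus suffices to show that $(\psi/D)'\le r$ almost everywhere.

Fix $\tau\in(0,1)$ at which $\psi$ is differentiable and all speeds are locally constant. Let $X,Y$ be the values of a minimizing profile for $(\tau-m,m)$, so that $\psi=XY$. Put

$$\theta=\eta D/\dot D=\min\{\tau,\ D/\dot D\}.$$

Since $0<\theta\le\tau\le X$, we may redefine the profile beyond $m$ to be the constant $\theta/X$. For small $s\ge0$, this gives

$$\psi(\tau+s)\le\Big(X+(1-v)s+\frac{X}{\theta}vs\Big)\Big(Y+\frac\theta X\big(F(m+vs)-F(m)\big)\Big),$$

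with equality at $s=0$. Differentiating, and using $Y=\psi/X\le\psi/\theta$, we obtain

$$\psi'\le(1-v)Y+v\frac\psi\theta+\theta vF'(m)\le\frac\psi\theta+\theta vF'(m).$$

Since $\dot D/D=\eta/\theta$, it follows that

$$D\,(\psi/D)'=\psi'-\eta\frac\psi\theta\le(1-\eta)\frac\psi\theta+\theta vF'(m).$$

If $\eta=1$, the first term on the right vanishes. If $\eta<1$, then $\theta=\tau$, and $\psi/\theta\le F(m)$ by (5). In both cases the right side is at most $(1-\eta)F(m)+\theta vF'(m)$, which equals $Dr$ by (1). □

Next we show that the speeds track the true utilities. Sampling probabilities can fall to order $T^{-1/2}$, so bounding the variance round by round would be too crude. Instead, we use the fact that each large estimate consumes part of the lead, which is rebuilt only slowly.

**Lemma 2.** *Let $T\ge L$, $\delta\in(0,1)$ and $\ell=\log(3K/\delta)$. With probability at least $1-2\delta/3$, Algorithm 1 satisfies*

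$$|m_i(1)-\bar z_i|\le11\,\ell\sqrt{L/T}\qquad\text{for all }i\in[K].$$

*Proof.* Drop the index $i$, and let $g_t=\max\{G_t,0\}$. By the definition of $v_t$ and by (3),

$$g_{t-1}v_t\le L,\qquad 0\le\hat z_t\le L/v_t=\max\{L,g_{t-1}\}.\tag{7}$$

Hence $g_t^2\le(g_{t-1}+v_t)^2\le g_{t-1}^2+3L$, and so $g_t\le\sqrt{3LT}$ for all $t\le T$.

Keeping the term $\hat z_t$, and using $g_{t-1}\ge\hat z_t-L$ from (7), gives the sharper bound

$$g_t^2\le(g_{t-1}+v_t-\hat z_t)^2\le g_{t-1}^2+3L-2g_{t-1}\hat z_t+\hat z_t^2\le g_{t-1}^2+3L+2L\hat z_t-\hat z_t^2 .\tag{8}$$

Let $\xi_t=\hat z_t-z_t$, which has mean zero given the past and the current utilities. Write $M_t=\sum_{s\le t}\xi_s$ and $M^*=\max_{t\le T}|M_t|$. Sum (8) over $t$, and use $\sum_t\hat z_t\le T+M^*$ and $\xi_t^2\le\hat z_t^2+1$. On every sample path,

$$\sum_{t\le T}\xi_t^2\le6LT+2LM^*.\tag{9}$$

Set $\gamma=1/(4\sqrt{LT})$. By (7), $|\xi_t|\le\sqrt{3LT}$, so $|\gamma\xi_t|\le1/2$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, both processes $\exp(\pm\gamma M_t-\gamma^2\sum_{s\le t}\xi_s^2)$ are supermartingales. By Ville's maximal inequality and (9), with probability at least $1-2e^{-\ell}$,

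$$M^*\le\gamma(6LT+2LM^*)+\ell/\gamma .$$

As $2\gamma L\le1/2$, this yields $M^*\le(3+8\ell)\sqrt{LT}$.

It remains to bound $E_t=\sum_{s\le t}(v_s-z_s)=G_t+M_t$ at $t=T$. From above, $E_T\le\sqrt{3LT}+M^*$. If all speeds equal $1$, then $E_T\ge0$. Otherwise let $s$ be the last round with $v_s<1$. Then $G_{s-1}>L\ge1$, and

$$E_T\ge E_s\ge G_{s-1}+M_{s-1}-1\ge-M^* .$$

Thus $|E_T|\le(5+8\ell)\sqrt{LT}\le11\ell\sqrt{LT}$, because $\ell\ge\log6$. Divide by $T$ and take a union bound over the arms. □

We can now state the guarantee.

**Theorem 1.** *Let $F$ be a merit function and $\Lambda=\max_{[0,1]}F'/F$. For any adversary and any $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\rho\ \ge\ \alpha(F)-(22\Lambda+2)\sqrt{\frac LT}\,\log\frac{3K}\delta .$$

*Proof of Theorem 1.* Let $\gamma=\sqrt{L/T}$ and $\ell=\log(3K/\delta)$. We may assume $\gamma\le1$, since otherwise the bound is negative. Let $P_i=T\int_0^1r_i$, which is the sum over rounds of the conditional probabilities of pulling arm $i$. The function $\log F$ is $\Lambda$-Lipschitz. On the event of Lemma 2, Lemma 1 therefore gives

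$$P_i\ge\alpha(F)\,e^{-22\Lambda\ell\gamma}\,x_i^* .$$

A Bernoulli variable $B$ with mean $p$ satisfies $\mathbb Ee^{-\gamma B}\le e^{-(\gamma-\gamma^2/2)p}$. Applying this in each round gives $\mathbb E\exp\big((\gamma-\gamma^2/2)P_i-\gamma n_{T,i}\big)\le1$. By Markov's inequality, with probability at least $1-\delta/3$,

$$n_{T,i}\ge(1-\gamma/2)P_i-\ell/\gamma\qquad\text{for all }i .$$

Finally, $x_i^*\ge T/L=\gamma^{-2}$ and $\alpha(F)\le1$. On both events,

$$\frac{n_{T,i}}{x_i^*}\ge\alpha(F)-\frac\gamma2-22\Lambda\ell\gamma-\ell\gamma ,$$

which implies the claim. □

### 4.2 Analysis of the Best Possible Ratio

The optimal profile is nonincreasing, so an adversary can realize it with nested groups of arms.

**Theorem 2.** *Fix $K$ and a merit function $F$. Consider any randomized algorithm, even one that sees all utilities of round $t$ before choosing $j_t$. There is a fixed sequence of utilities on which*

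$$\mathbb E\rho\le\alpha(F)+\frac{F(1)}{K\,F(0)}+o(1),$$

*where $o(1)\to0$ as $T\to\infty$, uniformly over algorithms.*

*Proof.* Let $m$ attain the minimum in (4), and let $\varepsilon$ be the minimizer for $(1-m,m)$ constructed in Proposition 2. Round it up to $\tilde\varepsilon=\lceil K\varepsilon\rceil/K$. Put $S=\lfloor mT\rfloor$ and $k_s=K\tilde\varepsilon(s/T)$ for $1\le s\le S$. The $k_s$ are nonincreasing positive integers.

Order the arms uniformly at random. In the first $T-S$ rounds, all utilities equal $c$. In round $T-S+s$, the first $k_s$ arms have utility $1$ and the others have utility $c$.

Let $I$ be the first arm in the order. Condition on the algorithm's randomness and on all utilities up to and including the current round. During the first $T-S$ rounds, $I$ is uniform on $[K]$. In round $T-S+s$, it is uniform on the $k_s$ arms with utility $1$. Hence

$$\mathbb E\,n_{T,I}\le\frac{T-S}K+\sum_{s=1}^S\frac1{k_s}=\frac TK\big(X_{\tilde\varepsilon}+o(1)\big).$$

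Arm $I$ has merit $F(S/T)$. Since the groups are nested, the total merit is the deterministic number

$$KF(0)+\sum_{s=1}^Sk_s\Big(F\big(\tfrac sT\big)-F\big(\tfrac{s-1}T\big)\Big)=K\big(Y_{\tilde\varepsilon}+o(1)\big).$$

In both displays the sums converge to the integrals because $\tilde\varepsilon$ is a step function. Since $\rho\le n_{T,I}/x_I^*$, some ordering satisfies

$$\mathbb E\rho\le\frac{X_{\tilde\varepsilon}Y_{\tilde\varepsilon}}{F(m)}+o(1).\tag{10}$$

Now $X_{\tilde\varepsilon}\le X_\varepsilon$ and $Y_{\tilde\varepsilon}\le Y_\varepsilon+F(m)/K$, so the main term is at most $\alpha(F)+X_\varepsilon/K$. By (5), $X_\varepsilon\le F(m)/Y_\varepsilon\le F(1)/F(0)$. □

Together, Theorems 1 and 2 show that $\alpha(F)$ is the largest asymptotic guarantee valid for all $K$. This is so for both bandit feedback and full information, and for both oblivious and adaptive adversaries.

## 5 Applications

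### 5.1 Proportional Fairness

**Theorem 3.** *Let $F(m)=c+(1-c)m$, and write $\alpha(c)=\alpha(F)$. Then $\alpha(c)=1$ for $c\ge1/2$. For $c\le1/2$,*

$$\alpha(c)=\frac{(2\beta-1)^2}{\beta(\beta^2+\beta-1)}=1-\frac{(\beta-1)^3}{\beta(\beta^2+\beta-1)},\qquad\beta=\frac{\sqrt{1+4/c}-1}2 .$$

*For every $K$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\rho\ge\alpha(c)-22\sqrt{\frac{K}{c^3T}}\,\log\frac{3K}\delta .$$

*No algorithm can guarantee an expected ratio above $\big(1+\frac1{4cK^2}\big)\alpha(c)+o(1)$. If $c\le1/2$ and $K/\beta$ is an integer, this upper bound improves to $\alpha(c)+o(1)$.*

*Proof.* Write $F(m)=c(1+hm)$ with $h=1/c-1$, and let $\sigma=1-m$. The condition in Proposition 2 reads $h\sigma\ge1$, whatever the value of $u$. If it fails, then $\Psi(\sigma,m)=F(m)$. In particular, $\alpha(c)=1$ for $c>1/2$.

If it holds, then $u=0$. With $w=\sqrt{h\sigma}\in[1,\sqrt h]$, formula (6) becomes

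$$\frac{\Psi(\sigma,m)}{F(m)}=\frac{(w+h-w^2)^2}{h\,(1+h-w^2)} .$$

The derivative in $w$ has the sign of

$$(1-2w)(1+h-w^2)+w(w+h-w^2)=(w-1)(w^2+w-1-h).$$

For $h\ge1$, the minimum is therefore at $w=\beta\in[1,\sqrt h]$. Substituting $h=\beta^2+\beta-1$ gives the formula. The guarantee for Algorithm 1 is Theorem 1 with $L=K/c$ and $\Lambda=h$.

The upper bound is trivial for $c>1/2$, since $\rho\le1$. Otherwise, the minimizer has $h\sigma=\beta^2$, $hm=\beta-1$ and $\varepsilon=1/\beta$ on $(0,m]$. Thus $\tilde\varepsilon=q/\beta$ there, with $1\le q<1+\beta/K$, and

$$\frac hc\,X_{\tilde\varepsilon}Y_{\tilde\varepsilon}=\Big(\beta^2+\frac{\beta(\beta-1)}q\Big)\Big(1+\frac{(\beta-1)q}\beta\Big)=(2\beta-1)^2+\beta(\beta-1)\frac{(q-1)^2}q .$$

We have $\beta(\beta-1)\le(2\beta-1)^2/4$ and $(q-1)^2\le1/(cK^2)$. Also, $q=1$ when $K/\beta$ is an integer. Both claims follow from (10). □

For $c\ge1/2$ and $T$ large, Proposition 1 turns this into a gap of $O(\sqrt{K^3/T}\log(K/\delta))$ in the objective $\sum_i\mu_i\log n_{T,i}$, on every utility sequence. In this range of $c$, Wang and Rudin's bound is $O(\sqrt{K^5/T}\log(KT/\delta))$ and requires i.i.d. rewards.

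### 5.2 Exponential Merit

**Corollary 1.** *Let $F(m)=e^{\lambda m}$ with $\lambda\ge1$. Then*

$$\alpha(F)=\frac{\big(2-e^{(1-\lambda)/2}\big)^2}{\lambda}.$$

*Proof.* For $\sigma=1-m$, Proposition 2 gives $u=\max\{0,1/\lambda-\sigma\}$. As $m$ varies, $w=\sqrt{\lambda(\sigma+u)}$ ranges over $[1,\sqrt\lambda]$. By (6),

$$\sqrt{\lambda\,\Psi(\sigma,m)/F(m)}=2+(w-2)\,e^{(w^2-\lambda)/2}.$$

The derivative in $w$ is $(w-1)^2e^{(w^2-\lambda)/2}\ge0$, so the minimum is at $w=1$. □

Thus merits can vary by a factor of $e^\lambda$ while everyone still receives about $4/\lambda$ of their share, for large $\lambda$.

### 5.3 Comparison to Other Methods

Splitting the resource equally gives $\rho\ge c$ for proportional fairness, up to rounding. Deterministic algorithms, including Fairly-Greedy with any fixed tie-breaking rule, can do little better.

**Proposition 3.** *Let $F(m)=c+(1-c)m$. For every deterministic bandit algorithm, some fixed sequence of utilities gives $\rho\le c+1/K$.*

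*Proof.* Run the algorithm with every observation equal to $c$. Some arm $i$ is pulled at most $T/K$ times. Set $y_{t,i}=1$ in the rounds where $i$ is not pulled, and set all other utilities to $c$. The run is unchanged, and $\mu_i\ge1-1/K$. Hence $\rho\le\frac1K\big(1+(K-1)c/\mu_i\big)\le c+1/K$. □

Table 1 compares the two guarantees.

| Range $1/c$ of the utilities | 2 | 3 | 6 | 12 | 110 |
|---|---|---|---|---|---|
| Best deterministic algorithm | 0.500 | 0.333 | 0.167 | 0.083 | 0.009 |
| Capped Catch-Up (optimal) | 1 | 0.989 | 0.900 | 0.758 | 0.331 |

Table 1: Guaranteed fraction of the fair share as $T\to\infty$ and then $K\to\infty$, computed from Theorem 3 and Proposition 3.

## 6 Discussion: Individuals with Different Ranges

The proof of Lemma 1 involves the other arms only through $D$. It therefore applies unchanged when each arm has its own merit function $F_i$, with $D=\sum_jF_j(m_j)$ and with $F_i$ in place of $F$ in (1). Take

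$$L=\max_i\max\Big\{\frac{\sum_jF_j(1)}{F_i(0)},\frac{\sum_jF_j'(1)}{F_i'(0)}\Big\},\qquad\Lambda=\max_i\max_{[0,1]}\frac{F_i'}{F_i}.$$

Then (3) and $x_i^*\ge T/L$ still hold. The proof of Theorem 1 shows that $n_{T,i}/x_i^*$ is at least $\alpha(F_i)$ minus the same error term, simultaneously for all $i$.

In particular, suppose the utility of individual $i$ lies in a known interval $[a_i,b_i]$ with $0<a_i<b_i$, and rescale each arm by its own interval. Then $i$ asymptotically receives at least the fraction $\alpha(a_i/b_i)$ of its proportionally fair share. This fraction depends only on its own range, however much the other utilities vary.

## 7 Conclusion

We determined the largest fraction of a fair share that can be guaranteed to any number of individuals under arbitrary drift, for every smooth convex increasing merit function. Capped Catch-Up attains it from bandit feedback with an $O(T^{-1/2})$ error.

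For proportional fairness with $c<1/2$ and a fixed $K$ such that $K/\beta$ is not an integer, we locate the optimum only within a factor of $1+1/(4cK^2)$. We also leave open the exact constants for concave merit functions and for an unknown horizon, and whether the error term can be improved.

## References

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. In *International Conference on Machine Learning*.

Adler, M., Berenbrink, P., Friedetzky, T., Goldberg, L. A., Goldberg, P., and Paterson, M. (2003). A proportionate fair scheduling rule with good worst-case performance. In *ACM Symposium on Parallel Algorithms and Architectures*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Banerjee, S., Gkatzelis, V., Gorokh, A., and Jin, B. (2022). Online Nash social welfare maximization with predictions. In *ACM-SIAM Symposium on Discrete Algorithms*.

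Cembrano, J., Correa, J., Griesbach, S. M., and Verdugo, V. (2025). Online proportional apportionment. arXiv:2510.14752.

Hu, F., Zhang, L.-X., and He, X. (2009). Efficient randomized-adaptive designs. *Annals of Statistics*, 37(5A):2543–2560.

Huang, Z., Li, M., Shu, X., and Wei, T. (2023). Online Nash welfare maximization without predictions. arXiv:2211.03077.

Karp, R. M., Vazirani, U. V., and Vazirani, V. V. (1990). An optimal algorithm for on-line bipartite matching. In *ACM Symposium on Theory of Computing*.

Kelly, F. P., Maulloo, A. K., and Tan, D. K. H. (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49(3):237–252.

Si Salem, T., Iosifidis, G., and Neglia, G. (2022). Enabling long-term fairness in dynamic resource allocation. *Proc. ACM Meas. Anal. Comput. Syst.*, 6(3).

Talebi, M. S. and Proutiere, A. (2018). Learning proportionally fair allocations with low regret. *Proc. ACM Meas. Anal. Comput. Syst.*, 2(2).

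Wang, L., Bai, Y., Sun, W., and Joachims, T. (2021). Fairness of exposure in stochastic bandits. In *International Conference on Machine Learning*.

Wang, T. and Rudin, C. (n.d.). Bandit learning for proportionally fair allocations, simply solved. Manuscript.

Yagouti, R., Degenne, R., and Kaufmann, E. (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.

Yang, Z., Liao, L., Gao, Y., and Kroer, C. (2024). Online fair allocation with best-of-many-worlds guarantees. arXiv:2408.02403.
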